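# Limiting and Normal Subdifferentials of Set-Valued Mappings: Coincidence Criteria, Dimension Thresholds, and Renorming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bao and Mordukhovich introduced a limiting and a normal subdifferential for set-valued mappings into an ordered Banach space $Z$ and showed that they agree when $\dim Z<\infty$. We prove that they agree for all mappings into $Z$ if and only if the positive part of the dual unit sphere is weak\* sequentially compact. This condition is necessary even for the inclusion of the limiting subdifferential into the normal one for all set-valued mappings. For single-valued Lipschitzian mappings the answer depends on the dimension of the domain. If $Z$ is a separable Banach lattice, the inclusion holds for all such mappings on $\mathbb R^n$ exactly when $Z$ is lattice isomorphic to a space $C(T)$ and the dual norm is weak\* continuous on the positive measures with at most $n$ atoms. The proof rests on a Carathéodory theorem: every limiting subgradient of a convex combination of finitely many Lipschitzian functions on $\mathbb R^n$ is a limiting subgradient, at the same point, of a convex combination of at most $n+1$ of them. Finally, for sequentially normally compact ordering cones, coincidence can always be achieved by renorming in weakly compactly generated spaces, but not always in Asplund spaces.

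**Keywords:** multiobjective optimization, generalized differentiation, ordered Banach spaces, sequential normal compactness, Carathéodory theorem, renorming.

## 1 Introduction

This paper compares two *subdifferentials of set-valued mappings* $F\colon X\rightrightarrows Z$ between Banach spaces, where $Z$ is ordered by a closed, convex, and pointed cone $\Theta$. Both were introduced by Bao and Mordukhovich [1]. They are built from normals to the epigraph of $F$ whose $Z^*$-components, the *multipliers*, are normalized to lie in
$$S:=\{z^*\in K\mid \|z^*\|=1\},\quad\text{where}\quad K:=\{z^*\in Z^*\mid \langle z^*,\theta\rangle\le0\ \text{ for all }\theta\in\Theta\}.$$
The *limiting subdifferential* $\partial_LF$ normalizes the multipliers before passing to the limit, and it is the object produced by variational principles. The *normal subdifferential* $\partial_NF$ normalizes them afterwards, and it inherits the coderivative calculus of [10]. See [2, 11] for later applications and calculus of subdifferentials of ordered mappings.

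Theorem 2.2 of [1] shows that the two constructions agree if $\dim Z<\infty$. It also asserts the inclusion
$$\partial_LF(\bar x,\bar z)\subset\partial_NF(\bar x,\bar z)\tag{1.1}$$
when the unit ball of $Z^*$ is weak\* sequentially compact and $\Theta$ is *sequentially normally compact* (SNC) at the origin. We know of no later comparison of the two constructions, and we ask: *for which ordered spaces does normalization commute with the passage to the limit?*

The SNC property is not the answer. It prevents a weak\* limit of unit multipliers from vanishing, but the limit may have norm less than one, and normalizing it then rescales the subgradient. Example 2.3 shows that (1.1) can fail under the assumptions just quoted, even for a linear mapping on $\mathbb R$. The optimality conditions of [1] use (1.1) only for the zero subgradient, and that case remains valid by Theorem 3.2.

We proceed as follows. Section 2 describes both subdifferentials by sequences and introduces a constant measuring the loss of norm in weak\* limits of multipliers.

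Section 3 answers the question in *arbitrary Banach spaces*. Inclusion (1.1) holds for all $F$ if and only if $S$ is weak\* sequentially compact, and then it is an equality. The opposite inclusion holds for all $F$ if and only if $S$ is weak\* sequentially closed. In weakly compactly generated spaces both conditions mean that the unit ball is *totally bounded modulo $\Theta$*, and they can be achieved by renorming exactly when $\Theta$ is SNC.

Section 4 treats *Lipschitzian mappings on $\mathbb R^n$*. We prove a Carathéodory theorem for limiting subgradients and use it to characterize the separable Banach lattices in which (1.1) holds for this class. For every $n$ there is such a lattice in which (1.1) holds on $\mathbb R^n$ and fails on $\mathbb R^{n+1}$.

Section 5 constructs nonseparable *Asplund lattices* with SNC cones in which *no equivalent norm* makes (1.1) hold for all mappings.

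All spaces are real, $Z\ne\{0\}$, and products carry the sum norm. As in [1], $z_1\le z_2$ means $z_1-z_2\in\Theta$. Thus $K$ is the cone of positive functionals, and in a Banach lattice we take $\Theta=-Z_+$. The closed unit balls of a space and its dual are $\mathbb B$ and $\mathbb B^*$, the Euclidean norm is $|\cdot|$, and $\delta_t$ denotes evaluation at $t$.

## 2 Sequential descriptions of subdifferentials

We first recall the constructions of [1, 10]. For $\varepsilon\ge0$, the set of *$\varepsilon$-normals* to $\Omega$ at $v\in\Omega$ is
$$\widehat N_\varepsilon(v;\Omega):=\Big\{v^*\ \Big|\ \limsup_{u\to v,\ u\in\Omega}\frac{\langle v^*,u-v\rangle}{\|u-v\|}\le\varepsilon\Big\}.$$
If $\Omega$ is convex, then [10, Proposition 1.3] and the convex sum rule give
$$\widehat N_\varepsilon(v;\Omega)=N(v;\Omega)+\varepsilon\mathbb B^*,\tag{2.1}$$
where $N$ is the normal cone of convex analysis. We call $x^*$ an *$\varepsilon$-subgradient* of a real function $\varphi$ at $x$ if
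$$\liminf_{u\to x}\frac{\varphi(u)-\varphi(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\varepsilon.$$
The *epigraph* of $F\colon X\rightrightarrows Z$ is $\operatorname{epi}F:=\{(x,z)\mid z\in F(x)-\Theta\}$, and $F$ is *epiclosed* if this set is closed. The next definition spells out the limits in [1, Definition 2.1].

**Definition 2.1 (limiting and normal subdifferentials).** *A sequence $(x_k^*,z_k^*)\in X^*\times Z^*$ is* ADMISSIBLE *at $(\bar x,\bar z)\in\operatorname{epi}F$ if*
$$(x_k^*,-z_k^*)\in\widehat N_{\varepsilon_k}\big((x_k,z_k);\operatorname{epi}F\big)$$
*for some $\varepsilon_k\downarrow0$ and some $(x_k,z_k)\to(\bar x,\bar z)$ in $\operatorname{epi}F$. Then:*

(i) *$x^*\in\partial_LF(\bar x,\bar z)$ if some admissible sequence satisfies $x_k^*\xrightarrow{w^*}x^*$ and $z_k^*\in S$ for all $k$;*

(ii) *$x^*\in\partial_NF(\bar x,\bar z)$ if some admissible sequence satisfies $x_k^*\xrightarrow{w^*}x^*$ and $z_k^*\xrightarrow{w^*}z^*$ with $z^*\in S$.*

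For a single-valued mapping $f$ we omit $\bar z=f(\bar x)$. Admissibility is preserved by passing to subsequences, by adding norm-null sequences, and by multiplying by bounded sequences of positive numbers.

**Proposition 2.2 (positivity and scalarization of multipliers).**

(i) *In Definition 2.1(ii) one may require that $z_k^*\in K$ for all $k$.*

(ii) *Let $f\colon X\to Z$ be Lipschitzian around $\bar x$, and let $z_k^*\in K$. Then $(x_k^*,z_k^*)$ is admissible at $(\bar x,f(\bar x))$ if and only if $x_k^*$ is an $\varepsilon_k$-subgradient of $\langle z_k^*,f\rangle$ at $x_k$ for some $\varepsilon_k\downarrow0$ and $x_k\to\bar x$.*

(iii) *If $A\colon X\to Z$ is linear and bounded, then $\partial_NA(\bar x)=A^*S$, while $\partial_LA(\bar x)$ is the set of weak\* limits of sequences from $A^*S$.*

**Proof.** Since $(x_k,z_k-\theta)\in\operatorname{epi}F$ for all $\theta\in\Theta$, every admissible sequence satisfies $z_k^*\in\widehat N_{\varepsilon_k}(0;\Theta)=K+\varepsilon_k\mathbb B^*$. This gives (i).

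To prove (ii), let $\ell$ be a Lipschitz constant of $f$, and let $(x^*,-z^*)$ be an $\varepsilon$-normal to $\operatorname{epi}f$ at $(x,z)$. Testing it on the points $(u,z+f(u)-f(x))$ shows that $x^*$ is a $(1+\ell)\varepsilon$-subgradient of $\langle z^*,f\rangle$ at $x$. Conversely, if $z^*\in K$, then $\langle z^*,w\rangle\ge\langle z^*,f(u)\rangle$ for all $(u,w)\in\operatorname{epi}f$. Hence any $\varepsilon$-subgradient $x^*$ of $\langle z^*,f\rangle$ at $x$ yields the $\varepsilon$-normal $(x^*,-z^*)$ at $(x,f(x))$.

Assertion (iii) follows from (ii), because the $\varepsilon$-subgradients of $\langle z^*,A\,\cdot\,\rangle$ form the ball $A^*z^*+\varepsilon\mathbb B^*$. △

**Example 2.3 (failure of the inclusion for an SNC cone).** Let $Z$ be the lattice of convergent sequences with the norm
$$\|z\|:=\max\big\{\sup_k|z_k|,\ 2|\lim_kz_k|\big\}.$$
This space is separable and Asplund. Its ordering cone has nonempty interior and so is SNC. The set $S$ consists of the functionals $z\mapsto\sum_k\mu_kz_k+\mu_\infty\lim_kz_k$ with nonnegative coefficients satisfying $\sum_k\mu_k+\mu_\infty/2=1$. For $f(x):=x\,(1+1/k)_{k\in\mathbb N}$, $x\in\mathbb R$, Proposition 2.2(iii) gives
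$$\partial_Nf(0)=(1,2],\qquad\partial_Lf(0)=[1,2].$$

To measure this effect, define the *loss constant* of $(Z,\Theta)$ by
$$\kappa:=\sup\Big\{\limsup_{k\to\infty}\|z_k^*\|\ \Big|\ z_k^*\in K,\ \ z_k^*\xrightarrow{w^*}z^*\in S\Big\}\in[1,\infty].$$
By (2.1) and the inclusions $N(\theta;\Theta)\subset K$, the SNC property of $\Theta$ at the origin means precisely that *every weak\* null sequence in $K$ is norm null*. We use it in this form. Unlike $\kappa$, it does not depend on the choice of an equivalent norm.

**Proposition 2.4 (properties of the loss constant).** *If $\kappa<\infty$, then $\Theta$ is SNC at the origin. Moreover, the following are equivalent:* (a) *$\kappa=1$;* (b) *the dual norm is weak\* sequentially continuous on $K$;* (c) *$S$ is weak\* sequentially closed.*

**Proof.** Let $z_k^*\in K$ be weak\* null, and fix $w^*\in S$. For every $t>0$ we have
$$t\limsup_k\|z_k^*\|-1\le\limsup_k\|w^*+tz_k^*\|\le\kappa,$$
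which proves the first assertion.

If $\kappa=1$, that assertion and homogeneity give $\limsup_k\|z_k^*\|\le\|z^*\|$ whenever $z_k^*\xrightarrow{w^*}z^*$ in $K$. Since the dual norm is weak\* lower semicontinuous, (b) follows. Clearly (b) implies (c).

Finally, assume (c), and let $K\ni z_k^*\xrightarrow{w^*}z^*\in S$. This sequence is bounded. If $t\ge1$ is the limit of a subsequence of its norms, then $z^*/t$ is a weak\* limit of elements of $S$, and so $t=1$. △

## 3 Coincidence criteria for set-valued mappings

The necessity results of this section come from encoding an arbitrary sequence of multipliers in one mapping on the real line. Put $I_k:=(2^{-k},2^{1-k})$ for $k\in\mathbb N$.

**Lemma 3.1 (test mappings).** *Given $z_k^*\in S$, define $F\colon\mathbb R\rightrightarrows Z$ by*
$$F(x):=\begin{cases}\{z\mid\langle z_k^*,z\rangle\ge x\}&\text{if }x\in I_k,\ k\in\mathbb N,\\ Z&\text{otherwise.}\end{cases}$$
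*Then $F$ is epiclosed, $\partial_LF(0,0)=\{1\}$, and*
$$\partial_NF(0,0)=\big\{\|z^*\|^{-1}\ \big|\ z^*\ne0\text{ is the weak}^*\text{ limit of a subsequence of }\{z_k^*\}\big\}.$$

**Proof.** The epigraph of $F$ equals its graph, whose complement is open. Choose $x_k\in I_k$ and $z_k$ with $\langle z_k^*,z_k\rangle=x_k$ and $\|z_k\|\le2x_k$. Then $(1,-z_k^*)$ is a $0$-normal at $(x_k,z_k)$, so $(1,z_k^*)$ is admissible at $(0,0)$. Taking subsequences and multiples proves "$\supset$" in both formulas.

Conversely, let $(a_j,w_j^*)$ be admissible, with base points $(u_j,v_j)$ and errors $\varepsilon_j$. Suppose that $a_j\to a$ and $\liminf_j\|w_j^*\|\ge1$, as happens in both parts of Definition 2.1. If $F(u_j)=Z$, then $\|w_j^*\|\le\varepsilon_j$. Hence $u_j\in I_{k_j}$ for all large $j$, and $k_j\to\infty$. Near $(u_j,v_j)$ the epigraph coincides with a half-space, so (2.1) provides $t_j\ge0$ with
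$$|a_j-t_j|\le\varepsilon_j,\qquad\|w_j^*-t_jz_{k_j}^*\|\le\varepsilon_j.$$
If all $w_j^*\in S$, then $t_j\to1$ and $a=1$. If $w_j^*\xrightarrow{w^*}w^*\in S$, then $a\ge1$ and $z_{k_j}^*\xrightarrow{w^*}w^*/a$, which has norm $1/a$. △

The next theorem identifies what follows from the assumptions of [1, Theorem 2.2].

**Theorem 3.2 (sharp comparison up to scalar factors).** *Let $F\colon X\rightrightarrows Z$ be a mapping between Banach spaces, and let $(\bar x,\bar z)\in\operatorname{epi}F$.*

(i) *For every $x^*\in\partial_NF(\bar x,\bar z)$ there is a real number $t\in[1,\kappa]$ with $x^*/t\in\partial_LF(\bar x,\bar z)$.*

(ii) *Assume that $K\cap\mathbb B^*$ is weak\* sequentially compact and that $\Theta$ is SNC at the origin. Then for every $x^*\in\partial_LF(\bar x,\bar z)$ there is a real number $t\in[1,\kappa]$ with $tx^*\in\partial_NF(\bar x,\bar z)$. In particular, $0\in\partial_LF(\bar x,\bar z)$ if and only if $0\in\partial_NF(\bar x,\bar z)$.*

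*In neither assertion can $\kappa$ be decreased, even for epiclosed mappings on $\mathbb R$.*

**Proof.** For (i), take an admissible sequence as in Proposition 2.2(i). Along a subsequence $\|z_k^*\|$ tends to a finite $t\in[1,\kappa]$. Dividing by $\|z_k^*\|$ gives $x^*/t\in\partial_LF(\bar x,\bar z)$.

For (ii), take an admissible sequence with $z_k^*\in S$ and pass to a subsequence with $z_k^*\xrightarrow{w^*}z^*\in K$. By the SNC property $z^*\ne0$. Put $t:=\|z^*\|^{-1}\ge1$. Then $tz_k^*\xrightarrow{w^*}tz^*\in S$, so $t\le\kappa$ and $tx^*\in\partial_NF(\bar x,\bar z)$.

If $c<\kappa$, the definition of $\kappa$ gives, after normalization, a sequence in $S$ whose weak\* limit has norm $1/t$ with $t>c$. Its test mapping has $\partial_LF(0,0)=\{1\}$ and $\partial_NF(0,0)=\{t\}$. △

We say that $(Z,\Theta)$ has the *coincidence property* if $\partial_LF(\bar x,\bar z)=\partial_NF(\bar x,\bar z)$ for every Banach space $X$, every $F\colon X\rightrightarrows Z$, and every $(\bar x,\bar z)\in\operatorname{epi}F$. Inclusions written without arguments are understood at all points.

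**Theorem 3.3 (exact criteria for both inclusions).** *Let $Z$ be any Banach space ordered by a closed, convex, and pointed cone $\Theta$.*

(i) *The following are equivalent:*

- (a) *$\partial_NF\subset\partial_LF$ for all Banach spaces $X$ and all $F\colon X\rightrightarrows Z$;*
- (b) *$\partial_Nf\subset\partial_Lf$ for all Lipschitzian curves $f\colon\mathbb R\to Z$;*
- (c) *$S$ is weak\* sequentially closed.*

(ii) *The following are equivalent:*

- (a) *$(Z,\Theta)$ has the coincidence property;*
- (b) *$\partial_LF\subset\partial_NF$ for all epiclosed $F\colon\mathbb R\rightrightarrows Z$;*
- (c) *$S$ is weak\* sequentially compact.*

**Proof.** In both parts (a) trivially implies (b).

In part (i), condition (c) implies (a) by Proposition 2.4 and Theorem 3.2(i). If (c) fails, there are $z_k^*\in K$ with $z_k^*\xrightarrow{w^*}z^*\in S$ and $\|z_k^*\|\to t>1$. Choose $v_k\in\mathbb B$ with $\langle z_k^*,v_k\rangle\to t$. Let $f$ be the primitive of the function equal to $v_k$ on $I_k$ and to zero elsewhere. Proposition 2.2(ii) gives $t\in\partial_Nf(0)$. It also gives $\partial_Lf(0)\subset[-1,1]$, since $f$ is $1$-Lipschitzian. Thus (b) fails.

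In part (ii), assume (b) and apply it to the test mapping of any sequence in $S$. Then $1\in\partial_NF(0,0)$, so by Lemma 3.1 a subsequence converges weak\* to an element of $S$. This is (c).

Now assume (c). Extracting a convergent subsequence of multipliers in Definition 2.1(i) gives (1.1). Since $S$ is also weak\* sequentially closed, part (i) gives the opposite inclusion. △

These criteria depend on the norm of $Z$, and we now examine this dependence.

**Corollary 3.4 (coincidence under all equivalent norms).** *The coincidence property holds under every equivalent norm on $Z$ if and only if $S$ is norm compact. If the given norm is uniformly smooth and the cone $\Theta$ is normal, then the coincidence property for this norm is equivalent to $\dim Z<\infty$.*

**Proof.** Norm compactness of $S$ is equivalent to that of $K\cap\mathbb B^*$, so it survives renorming. It is therefore sufficient by Theorem 3.3.

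Conversely, assume coincidence under all equivalent norms. Any sequence in $S$ has a subsequence $z_k^*\xrightarrow{w^*}z^*\in S$. The formula
$$w^*\mapsto\|w^*\|+\operatorname{dist}(w^*,\mathbb Rz^*)$$
defines an equivalent dual norm, because the second term is the norm of the restriction of $w^*$ to $\ker z^*$. This norm is weak\* sequentially continuous on $K$, so $\|z_k^*-t_kz^*\|\to0$ for some $t_k\in\mathbb R$. Weak\* convergence forces $t_k\to1$. Hence $S$ is norm compact.

If $Z$ is uniformly smooth, then $Z^*$ is uniformly convex, and weak\* and norm convergence agree on its unit sphere. Coincidence thus makes $S$ norm compact. For a normal cone one has $Z^*=K-K$ by Krein's theorem [13, Chapter V]. Then $Z^*$ is $\sigma$-compact and hence finite-dimensional. The converse is immediate from Theorem 3.3. △

Separable spaces and reflexive spaces are *weakly compactly generated* (WCG). The dual ball of a WCG space is weak\* sequentially compact, and every point in the weak\* closure of a subset of this ball is the limit of a sequence from that subset [7, Chapter 13]. These facts lead to a primal criterion.

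**Theorem 3.5 (primal criterion and renorming in WCG spaces).** *Let $Z$ be WCG.*

(i) *The coincidence property holds if and only if $\kappa=1$, and if and only if for every $\varepsilon>0$ there is a finite set $A\subset\mathbb B$ with*
$$\mathbb B\subset A+\varepsilon\mathbb B+\Theta.\tag{3.1}$$

(ii) *The coincidence property holds under some equivalent norm if and only if $\Theta$ is SNC at the origin.*

**Proof.** By the quoted facts, sequential closedness, sequential compactness, and compactness of $S$ in the weak\* topology are equivalent. This proves the first equivalence in (i).

If $S$ is weak\* compact, there is a finite set $A_0\subset\mathbb B$ with $\max_{a\in A_0}\langle z^*,a\rangle>1-\varepsilon$ for all $z^*\in S$. We claim that
$$\mathbb B\subset\operatorname{cl}(\operatorname{co}A_0+\varepsilon\mathbb B+\Theta).$$
Indeed, a unit functional $z^*$ strictly separating some $z\in\mathbb B$ from this set would lie in $S$ and satisfy $\langle z^*,z\rangle>\max_{A_0}z^*+\varepsilon>1$. A finite $\varepsilon$-net $A$ of $\operatorname{co}A_0$ now satisfies (3.1) with $3\varepsilon$ in place of $\varepsilon$.

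Conversely, (3.1) gives $\max_Az^*\ge1-\varepsilon$ on $S$, and therefore on its weak\* closure. Since $\varepsilon$ is arbitrary, $S$ is weak\* closed.

In (ii), necessity follows from Proposition 2.4. If $\Theta$ is SNC, then $0$ is not in the weak\* closure of $S$. Hence there is a finite set $A\subset Z$ such that
$$p(z^*):=\max_{a\in A}|\langle z^*,a\rangle|\ge\|z^*\|\quad\text{for all }z^*\in K.\tag{3.2}$$
The equivalent dual norm $\max\{\|\cdot\|,p\}$ equals $p$ on $K$, so its loss constant is one. △

**Remark 3.6 (related results and classical spaces).** Estimates of type (3.2) are familiar from the theory of compactly epi-Lipschitzian sets [4], and their equivalence to the SNC property in WCG spaces goes back to Fabian and Mordukhovich [8]. Coincidence for the given norm requires more, since the set $A$ in (3.1) must lie in the unit ball itself. With pointwise orders, the above results give the following.

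- The space $C(T)$, with $T$ compact metric and the supremum norm, has the coincidence property, since $S$ is the set of probability measures.
- The space $W^{1,2}(0,1)$ has it under every equivalent norm. Indeed, $|\langle z^*,z\rangle|\le\langle z^*,1\rangle\|z\|_\infty$ for $z^*\in K$ and the embedding into $C[0,1]$ is compact, so $S$ is norm compact.
- In $\ell^\infty$ one has $\|z^*\|=\langle z^*,1\rangle$ on $K$, but the coordinate functionals have no weak\* convergent subsequence. Thus $\partial_NF\subset\partial_LF$ always holds and is sometimes strict.
- In $c_0$ and in $\ell^p$ with $1\le p<\infty$, the coordinate functionals are weak\* null. Under every equivalent norm each of the two inclusions fails for some mapping.

## 4 Lipschitzian mappings on finite-dimensional spaces

Lipschitzian curves suffice to test the inclusion $\partial_N\subset\partial_L$, whereas our test mappings for (1.1) were set-valued. We now show that this difference is essential. A subgradient of a Lipschitzian mapping on $\mathbb R^n$ may have many multipliers, and one that loses norm can sometimes be exchanged for one that does not.

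For a locally Lipschitzian $\varphi\colon\mathbb R^n\to\mathbb R$, let $\partial\varphi(\bar x)$ denote the basic (limiting) subdifferential [10]. Thus $x^*\in\partial\varphi(\bar x)$ means that $x^*$ is an $\varepsilon_k$-subgradient at $x_k$ for some $\varepsilon_k\downarrow0$ and $x_k\to\bar x$. Equivalently, for every $\eta>0$ there is $x_0$ with $|x_0-\bar x|<\eta$ such that
$$\varphi-\langle x^*,\cdot\rangle+\eta|\cdot-x_0|\quad\text{has a strict local minimum at }x_0.\tag{4.1}$$
We also use the following *stability property*. If $g\colon\mathbb R^n\to\mathbb R^m$ is $\ell$-Lipschitzian, then every $\varepsilon$-subgradient of $\langle\lambda,g\rangle$ is an $(\varepsilon+\ell|\lambda-\lambda'|)$-subgradient of $\langle\lambda',g\rangle$ at the same point.

**Theorem 4.1 (Carathéodory theorem for limiting subgradients).** *Let $g\colon\mathbb R^n\to\mathbb R^m$ be Lipschitzian around $\bar x$, let $Q\subset\mathbb R^m$ be compact and convex, and let $x^*\in\mathbb R^n$. Then the set*
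$$\Lambda:=\{\lambda\in Q\mid x^*\in\partial\langle\lambda,g\rangle(\bar x)\}$$
*is compact, and every extreme point of $\operatorname{co}\Lambda$ belongs to $\Lambda$ and to a face of $Q$ of dimension at most $n$.*

**Proof.** Compactness follows from the stability property. Extreme points of $\operatorname{co}\Lambda$ necessarily belong to $\Lambda$.

Let $\lambda\in\Lambda$ lie in no face of dimension at most $n$. Since $\lambda$ is relatively interior to its minimal face, there are $\tau>0$ and a subspace $E\subset\mathbb R^m$ with $\dim E=n+1$ such that $\lambda+e\in Q$ whenever $e\in E$ and $|e|\le\tau$. Consider the compact set
$$M:=\{e\in E\mid |e|=\tau,\ \lambda+e\in\Lambda\}.$$
We show that $0\in\operatorname{co}M$, which implies that $\lambda$ is not extreme in $\operatorname{co}\Lambda$. By separation, it suffices to find for each unit vector $c\in E$ some $e\in M$ with $\langle e,c\rangle\ge0$.

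Put $\varphi:=\langle\lambda,g\rangle-\langle x^*,\cdot\rangle$ and fix a small $\eta>0$. By (4.1) there is a closed ball $U$ with center $x_0$ and radius $r\in(0,\eta)$ such that $|x_0-\bar x|<\eta$ and
$$\varphi(x)-\varphi(x_0)+\eta|x-x_0|\ge0\quad\text{for all }x\in U.$$
Let $G(x)$ be the orthogonal projection of $g(x)-g(x_0)$ onto $E$, and define the *marginal function*
$$V(p):=\min_{x\in U}\big\{\varphi(x)-\varphi(x_0)+2\eta|x-x_0|+\tau|G(x)+p|\big\},\quad p\in E.\tag{4.2}$$
It is nonnegative and $\tau$-Lipschitzian, and $V(0)=0$. Every minimizer $x$ in (4.2) satisfies $\eta|x-x_0|\le V(p)\le\tau|p|$. It is therefore interior to $U$ when $|p|<\eta r/\tau$.

Since $G$ is Lipschitzian and $\dim E>n$, the set $-G(U)$ has *measure zero* in $E$. We claim that there is $p\notin-G(U)$ with $|p|<\eta r/\tau$ at which $V$ is differentiable and
$$\langle\nabla V(p),c\rangle\ge-\eta.\tag{4.3}$$
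Otherwise Rademacher's theorem would give $\langle\nabla V,c\rangle<-\eta$ almost everywhere near the origin. Fubini's theorem and continuity would then yield $V(tc)\le-\eta t<0$ for small $t>0$, which is impossible.

Let $x_\eta$ be a minimizer in (4.2) for this $p$. Then $y:=G(x_\eta)+p\ne0$, and we put $e_\eta:=\tau y/|y|$. The inequality
$$V(p')\le V(p)+\tau|y+p'-p|-\tau|y|,\quad p'\in E,$$
shows that $\nabla V(p)=e_\eta$. Since the norm is differentiable at $y$ and $G$ is Lipschitzian, we also have
$$\tau|G(x)+p|=\tau|y|+\langle e_\eta,g(x)-g(x_\eta)\rangle+o(|x-x_\eta|).$$
The minimality of the interior point $x_\eta$ now implies that $x^*$ is a $2\eta$-subgradient of $\langle\lambda+e_\eta,g\rangle$ at $x_\eta$, where $|x_\eta-\bar x|<2\eta$.

Let $\eta\downarrow0$ along a sequence for which $e_\eta\to e$. The stability property gives $e\in M$, and (4.3) gives $\langle e,c\rangle\ge0$. △

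Before returning to (1.1), we record a consequence for finitely many objectives. For $f=(f_1,\ldots,f_m)$ and a nonempty index set $I$, write $f_I:=(f_i)_{i\in I}$. All range spaces here carry the maximum norm and the coordinatewise order.

**Corollary 4.2 (reduction to $n+1$ objectives).** *If $f\colon\mathbb R^n\to\mathbb R^m$ is Lipschitzian around $\bar x$, then*
$$\partial_Nf(\bar x)=\bigcup_{|I|\le n+1}\partial_Nf_I(\bar x).$$
*Consequently, $x\mapsto f(x)+\mathbb R^m_+$ is metrically regular around $(\bar x,f(\bar x))$ if and only if the same is true for every subsystem of at most $n+1$ components.*

**Proof.** Here $S$ is the standard simplex. By Proposition 2.2 and the stability property, $\partial_Nf(\bar x)=\bigcup_{\lambda\in S}\partial\langle\lambda,f\rangle(\bar x)$. The formula follows from Theorem 4.1 with $Q=S$. By the coderivative criterion [12, Theorem 9.43], the stated metric regularity is equivalent to $0\notin\partial_Nf(\bar x)$. △

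**Remark 4.3 (comparison with classical reductions).** Applying the usual Carathéodory theorem after the sum rule gives only $x^*\in\sum_{i\in I}\mu_i\partial f_i(\bar x)$. This set may be larger than $\partial(\sum_{i\in I}\mu_if_i)(\bar x)$, so that argument does not yield Corollary 4.2. Under generalized convexity assumptions, reductions of Pareto optimality to $n+1$ criteria follow from Helly's theorem [6]. The idea of discarding a null set in (4.3) is borrowed from Clarke's gradient formula [5, Theorem 2.5.1].

**Theorem 4.4 (inclusion criterion for Lipschitzian mappings into lattices).** *Let $Z$ be a separable Banach lattice, and let $n\in\mathbb N$. The following are equivalent:*

(a) *$\partial_Lf\subset\partial_Nf$ for all locally Lipschitzian $f\colon\mathbb R^n\to Z$;*

(b) *the same inclusion holds for all linear mappings from $\mathbb R^n$ to $Z$;*

(c) *$Z$ is lattice isomorphic to $C(T)$ for a compact metric space $T$, and the function*
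$$(a,t)\mapsto\Big\|\sum_{i=1}^na_i\delta_{t_i}\Big\|_{Z^*}\tag{4.4}$$
*is continuous on $\mathbb R^n_+\times T^n$.*

**Proof.** Clearly (a) implies (b).

*Proof that* (b) *implies* (c). By Proposition 2.2(iii), the set $A^*S$ is closed for every linear $A\colon\mathbb R^r\to Z$ with $r\le n$. Take a dense sequence $\{z_j\}$ in $\mathbb B$ and put $e:=\sum_j2^{-j}|z_j|$, where $|z_j|$ is the lattice modulus. The closed set $\{\langle z^*,e\rangle\mid z^*\in S\}$ consists of positive numbers, so it has a lower bound $\gamma>0$. It follows that $\gamma|z|\le e$ for all $z\in\mathbb B$.

Thus $e$ is an order unit whose order-unit norm is equivalent to the given norm. By Kakutani's representation theorem [13, Chapter V], we may identify $Z$ with $C(T)$ under an equivalent norm. Separability makes $T$ metrizable, say by $d$. Now $K$ is the cone of positive measures on $T$, on which the weak\* topology is metrizable.

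The function (4.4) is lower semicontinuous. If it is discontinuous, there is a measure $\mu=\sum_{i=1}^rb_i\delta_{s_i}$, with $r\le n$, distinct points $s_i$, and weights $b_i>0$, whose norm is less than the upper limit of $\|\nu\|$ as $\nu\xrightarrow{w^*}\mu$ in $K$. Since total mass is weak\* continuous, this upper limit is finite and $\mu\neq0$. After rescaling,
$$\|\mu\|<1=\limsup_{\nu\xrightarrow{w^*}\mu,\ \nu\in K}\|\nu\|.$$
In particular, $\mu$ lies in the weak\* closure of $S$.

The function $h(u):=\|\sum_ib_i\delta_{u_i}\|$ on $T^r$ is bounded and lower semicontinuous, with $h(s)<1$ and $\limsup_{u\to s}h(u)\le1$. Hence there is a continuous nondecreasing function $\chi$ on $[0,\infty)$ with $\chi(0)=0$ such that
$$h(u)<1+\chi\big(\max_id(u_i,s_i)\big)\quad\text{for all }u\in T^r.$$

Choose a continuous partition of unity $p_1,\ldots,p_r$ with $p_i=1$ near $s_i$. For a suitable constant $L$ we have $d(t,s_i)\le L\operatorname{dist}(t,\{s_1,\ldots,s_r\})$ on $\operatorname{supp}p_i$. The continuous function
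$$\psi(t):=\frac{\chi\big(L\operatorname{dist}(t,\{s_1,\ldots,s_r\})\big)}{\min_ib_i}$$
vanishes at each $s_i$ and satisfies
$$h(u)<1+\sum_ib_i\psi(u_i)\quad\text{whenever }u_i\in\operatorname{supp}p_i\text{ for all }i.\tag{4.5}$$

Define $A\colon\mathbb R^r\to Z$ by $Ax:=\sum_ix_i(p_i+b_i\psi)$. Then $b=A^*\mu\in\operatorname{cl}A^*S$, so $b=A^*\nu$ for some $\nu\in S$. This equation says that
$$\langle\nu,p_i\rangle=\tau b_i\quad\text{for all }i,\qquad\text{where }\tau:=1-\langle\nu,\psi\rangle.$$
Since $\nu\ne0$, we have $\tau>0$. The measures $\nu_i:=p_i\nu/(\tau b_i)$ are probabilities, and $\nu=\tau\sum_ib_i\nu_i$. Using (4.5), we get
$$\|\nu\|\le\tau\int h\,d(\nu_1\otimes\cdots\otimes\nu_r)<\tau\Big(1+\sum_ib_i\langle\nu_i,\psi\rangle\Big)=\tau+\langle\nu,\psi\rangle=1.$$
This contradicts $\nu\in S$.

*Proof that* (c) *implies* (a). Fix $x^*\in\partial_Lf(\bar x)$. Let $\Gamma$ be the set of weak\* limits of sequences $\nu_k\in K$ for which $(x^*,\nu_k)$ is admissible at $(\bar x,f(\bar x))$. Since $K$ is weak\* metrizable, a diagonal argument shows that $\Gamma$ is weak\* closed. It suffices to prove that $\Gamma\cap S\ne\emptyset$, so suppose the contrary.

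By Proposition 2.2 there are $\mu_k\in S$, $x_k\to\bar x$, and positive numbers $\varepsilon_k,r_k\to0$ such that
$$\langle\mu_k,f(x)-f(x_k)\rangle\ge\langle x^*,x-x_k\rangle-\varepsilon_k|x-x_k|\quad\text{if }|x-x_k|\le r_k.\tag{4.6}$$
Choose $v_k\in\mathbb B$ with $\langle\mu_k,v_k\rangle\to1$.

*Step 1: reduction to finitely many objectives.* Fix $j\in\mathbb N$ and partition $T$ into nonempty Borel sets $T_1,\ldots,T_m$ of diameter at most $1/j$. Write $\mu_k=\sum_i\lambda_{ki}\pi_{ki}$, where $\lambda_{ki}\ge0$ and $\pi_{ki}$ is a probability measure concentrated on $T_i$. For large $k$ the mappings
$$g_k(u):=\Big(r_k^{-1}\big\langle\pi_{ki},f(x_k+r_ku)-f(x_k)\big\rangle\Big)_{i=1}^m,\quad|u|\le1,$$
have a common Lipschitz constant and vanish at the origin. Passing to a subsequence, we may assume that
$$g_k\to g\ \text{ uniformly},\qquad\lambda_{ki}\to\lambda_i,\qquad\pi_{ki}\xrightarrow{w^*}\pi_i,\qquad\langle\pi_{ki},v_k\rangle\to c_i.$$
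Then $\langle c,\lambda\rangle=1$ and $\|\sum_i\lambda_i\pi_i\|\le1$. By (4.6), $\langle\lambda,g(u)\rangle\ge\langle x^*,u\rangle$ for $|u|\le1$, and so $x^*\in\partial\langle\lambda,g\rangle(0)$.

Multipliers of $g$ can be transferred back to $f$:
$$\big[\alpha\in\mathbb R^m_+,\ \ x^*\in\partial\langle\alpha,g\rangle(0)\big]\Longrightarrow\sum_i\alpha_i\pi_i\in\Gamma.\tag{4.7}$$
Indeed, given $\eta\in(0,1)$, use (4.1) to find $u_0$ with $|u_0|<\eta$ at which $\langle\alpha,g\rangle-\langle x^*,\cdot\rangle+\eta|\cdot-u_0|$ has a strict local minimum. For all large $k$, the same function with $g_k$ in place of $g$ has a local minimum at some $u_k$ with $|u_k|<1$. Thus $x^*$ is an $\eta$-subgradient of $\langle\sum_i\alpha_i\pi_{ki},f\rangle$ at $x_k+r_ku_k$. Letting $\eta\downarrow0$ diagonally proves (4.7).

*Step 2: reduction to $n$ pieces.* Apply Theorem 4.1 to $g$ at the origin and to the compact convex set
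$$Q:=\Big\{\alpha\in\mathbb R^m_+\ \Big|\ \Big\|\sum_i\alpha_i\pi_i\Big\|\le1\Big\}.$$
The corresponding set $\Lambda$ contains $\lambda$. Let $\alpha$ be an extreme point of $\operatorname{co}\Lambda$ maximizing $\langle c,\cdot\rangle$, so that $\langle c,\alpha\rangle\ge1$. By (4.7), the measure $\nu^j:=\sum_i\alpha_i\pi_i$ belongs to $\Gamma$.

Since $\Gamma\cap S=\emptyset$, we have $\|\nu^j\|<1$. Hence $Q$ coincides with $\mathbb R^m_+$ near $\alpha$. Theorem 4.1 now shows that *$\alpha$ has at most $n$ nonzero coordinates*.

Choose $k$ with $\sum_i\alpha_i\langle\pi_{ki},v_k\rangle>1-1/j$, and then choose $t_i\in T_i$ with $v_k(t_i)\ge\langle\pi_{ki},v_k\rangle$. The measure $\sigma^j:=\sum_i\alpha_i\delta_{t_i}$ has at most $n$ atoms and satisfies $\|\sigma^j\|>1-1/j$.

*Step 3: refining the partition.* The measures $\nu^j$ and $\sigma^j$ have the same total mass, which is bounded in $j$. Each $\pi_i$ is supported within distance $1/j$ of $t_i$, so $\nu^j-\sigma^j\xrightarrow{w^*}0$ as $j\to\infty$. Along a subsequence the weights and atoms of $\sigma^j$ converge. Therefore $\sigma^j$ and $\nu^j$ have a common weak\* limit $\sigma$.

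Continuity of (4.4) gives $\|\sigma\|\ge1$, while $\nu^j\in\Gamma\cap\mathbb B^*$ gives $\sigma\in\Gamma\cap\mathbb B^*$. Thus $\sigma\in\Gamma\cap S$, a contradiction. △

**Example 4.5 (every dimension threshold occurs).** Fix $n\in\mathbb N$. Let $T$ be the disjoint union of a convergent sequence with its limit, $T_0=\{t_1,t_2,\ldots,t_\infty\}$, and of singletons $T_i=\{s_i\}$ for $i=1,\ldots,n$. For a measure $\mu$ with total variation $|\mu|$, put
$$\|\mu\|:=\max\Big\{|\mu|(T\setminus\{t_\infty\}),\ \max_{0\le i\le n}|\mu|(T\setminus T_i)\Big\}.$$
The sets in this formula are open and cover $T$. Hence it defines a weak\* lower semicontinuous lattice norm, which is dual to an equivalent lattice norm on $C(T)$.

A positive measure with at most $n$ atoms misses some $T_i$, so its norm equals its mass. On the other hand, the measures $\delta_{t_k}+\sum_i\delta_{s_i}$ have norm $n+1$ and converge weak\* to a measure of norm $n$. By Theorem 4.4, inclusion (1.1) holds for every locally Lipschitzian mapping on $\mathbb R^n$ and fails for some linear mapping on $\mathbb R^{n+1}$.

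**Example 4.6 (inclusion in all finite dimensions without coincidence).** Give $C[0,1]$ the norm $\max\{\|z\|_\infty,2\|z\|_{L^1}\}$. Testing on narrow peaks shows that the norm of a finitely supported positive measure equals its mass. Thus (1.1) holds for locally Lipschitzian mappings on every $\mathbb R^n$.

However, Lebesgue measure has norm $1/2$ and is the weak\* limit of a sequence of finitely supported probabilities. By Theorem 3.3, inclusion (1.1) fails for an epiclosed set-valued mapping on $\mathbb R$, and the opposite inclusion fails for a Lipschitzian curve.

Theorem 4.4 uses the lattice structure through the representation of multipliers by measures. We do not know an exact counterpart for general cones.

## 5 Asplund lattices without a suitable renorming

Theorem 3.5 suggests that (1.1) might follow from the assumptions of [1, Theorem 2.2] after a change of norm. We show that this fails in Asplund spaces, whose dual balls are always weak\* sequentially compact. The construction imitates the nonexistence of a Riemannian metric on the long line. Nonseparable lattices of functions with weighted continuity conditions were used for another purpose by Benyamini [3].

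We need two classical facts about the first uncountable ordinal $\omega_1$, both provable in ZFC [9, Chapter II, Sections 5 and 6].

- *Coherent injections.* There are injections $s_\alpha\colon\alpha\to\omega$, $0<\alpha<\omega_1$, such that $s_\alpha$ and $s_\beta|_\alpha$ differ at only finitely many points whenever $\alpha<\beta$.
- *Pressing down.* If $D\subset\omega_1$ is closed and unbounded and $\phi(\gamma)<\gamma$ for all $\gamma\in D$, then $\phi$ is constant on an uncountable subset of $D$.

**Theorem 5.1 (loss of norm that survives renorming).** *For every $q\in(1,\infty)$ there is an Asplund Banach lattice $Z$ of density $\aleph_1$, with ordering cone SNC at the origin, such that $\kappa=q$ for the given norm and $\kappa\ge q$ for every equivalent norm. Under every equivalent norm, the identity mapping of $Z$ violates* (1.1)*, and some Lipschitzian curve in $Z$ violates the opposite inclusion.*

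**Proof.** Equip $\omega_1$ with the order topology. Its nonzero limit ordinals are the products $\omega\alpha$ with $0<\alpha<\omega_1$. Put
$$J_\alpha:=[0,\omega\alpha],\qquad E_\alpha:=\{\omega\gamma+s_\alpha(\gamma)+1\mid\gamma<\alpha\}.$$
Let $w_\alpha$ equal $q$ on $E_\alpha$ and $1$ on $J_\alpha\setminus E_\alpha$. Let $Z_\alpha$ be the lattice of functions $z\colon\omega_1\to\mathbb R$ that vanish outside $J_\alpha$ and for which $w_\alpha z$ is continuous on $J_\alpha$.

For $\alpha<\beta$, the set $J_\alpha$ is closed and open in $J_\beta$, and the weights $w_\alpha$ and $w_\beta$ differ on $J_\alpha$ only at finitely many isolated points. Hence $Z_\alpha\subset Z_\beta$. Give $Z:=\bigcup_\alpha Z_\alpha$ the supremum norm. For the same reason, $w_\alpha z$ is continuous on $J_\alpha$ for every $z\in Z$ and every $\alpha$.

Every countable subset of $Z$ lies in some $Z_\alpha$. This subspace is isomorphic to $C(J_\alpha)$ and has a separable dual, since $J_\alpha$ is countable and compact. Therefore $Z$ is a Banach lattice and is Asplund. Its density is $\aleph_1$, because it is a union of $\aleph_1$ separable subspaces and contains the indicators of all isolated points.

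Let $K\ni z_k^*\xrightarrow{w^*}z^*\in S$. Choose $v_k\in\mathbb B$ with $\langle z_k^*,v_k\rangle\ge\|z_k^*\|-1/k$, and choose $\alpha$ such that all $v_k$ lie in $Z_\alpha$. The function $u\in Z_\alpha$ equal to $q/w_\alpha$ on $J_\alpha$ dominates every $v_k$ and has norm $q$. Thus
$$\limsup_k\|z_k^*\|\le\lim_k\langle z_k^*,u\rangle\le q.$$
So $\kappa\le q$, and the ordering cone is SNC by Proposition 2.4.

Now suppose that some equivalent norm has loss constant $\kappa'<q$. Let $h(\beta)$ be the corresponding dual norm of $\delta_\beta$. The function $h$ lies between two positive constants. If $\beta_k\uparrow\omega\alpha$, then $w_\alpha(\beta_k)\delta_{\beta_k}\xrightarrow{w^*}\delta_{\omega\alpha}$. Consequently,
$$h(\omega\alpha)\le\liminf_{\beta\uparrow\omega\alpha}w_\alpha(\beta)h(\beta)\le\limsup_{\beta\uparrow\omega\alpha}w_\alpha(\beta)h(\beta)\le\kappa'h(\omega\alpha).\tag{5.1}$$

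The weights equal one at limit ordinals. Hence (5.1) shows that each set $D_c$ of nonzero limit ordinals $\gamma$ with $h(\gamma)\le c$ is closed. Let $c_0>0$ be the infimum of those $c$ for which $D_c$ is unbounded, and choose
$$0<c_1<c_0<c_2\quad\text{with}\quad\kappa'c_2<qc_1.$$
Removing an initial segment from $D_{c_2}$, we obtain a closed unbounded set $D$ on which $c_1<h\le c_2$.

Put $E:=\{\beta\mid h(\beta)\le c_1\}$, and take $\omega\alpha\in D$. By (5.1), all $\beta<\omega\alpha$ sufficiently close to $\omega\alpha$ satisfy
$$c_1<w_\alpha(\beta)h(\beta)<qc_1.$$
For such $\beta$, membership in $E$ is therefore equivalent to membership in $E_\alpha$. Thus $E$ and $E_\alpha$ agree on an interval $(\phi(\omega\alpha),\omega\alpha)$ with $\phi(\omega\alpha)<\omega\alpha$.

By pressing down, there is $\beta_0$ such that $E$ and $E_\alpha$ agree on $(\beta_0,\omega\alpha)$ for uncountably many $\alpha$. For any two such indices $\alpha<\alpha'$, the definition of $E_\alpha$ gives
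$$s_\alpha(\gamma)=s_{\alpha'}(\gamma)\quad\text{whenever }\beta_0<\gamma<\alpha.$$
The union of these restrictions is an injection of the uncountable set $(\beta_0,\omega_1)$ into $\omega$, which is impossible. Hence every equivalent norm has loss constant at least $q$.

By Proposition 2.4, the set $S$ is not weak\* sequentially closed under any equivalent norm. The last assertion of the theorem now follows from Proposition 2.2(iii) and Theorem 3.3(i). △
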